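# Minimax rates under coarsening at random with many categories: overlap determines the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies minimax estimation of a mean when a record with $d$ possible values is coarsened at random by an unknown mechanism and is seen in full with probability at least $\epsilon$. The model contains treatment effects with discrete confounders, longitudinal treatment regimes, and non-monotone missing data. For a single treatment the minimax mean-squared risk is known to be of order $n^{-1}+d^2/(n\log n)^2$, with overlap affecting only the constants. We show that in general overlap determines the exponent. For $\epsilon\ne1/2$ and $d\le n\log n$, the risk lies between constant multiples of $n^{-1}+\{d/(n\log n)\}^{1+\gamma}$ and $n^{-1}+(d/n)^{1+\gamma}$, where

$$\gamma=\inf_{u>0}\ \frac1u\operatorname{arsinh}\Big(\sqrt{\tfrac{\epsilon}{1-\epsilon}}\,\cosh u\Big).$$

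The exponent $1+\gamma$ equals 2 when $\epsilon\ge1/2$, is strictly smaller when $\epsilon<1/2$, and tends to 1 as $\epsilon\to0$. Add-one maximum likelihood attains it. The consistency frontier does not depend on overlap: uniformly consistent estimation is possible exactly when $d=o(n\log n)$. The single-treatment rate remains exact, logarithm included, for nested coarsening of any depth, and for arbitrary coarsening when $\epsilon$ is close to one.

## 1 Introduction

Confounding, dropout and item nonresponse share one statistical structure. Each unit has a full record, the analyst sees only a set of records known to contain it, and the chance of seeing that set does not depend on which of its elements is the true one. This is coarsening at random [Heitjan and Rubin, 1991]. Robins and Ritov [1997] argued that such models suffer from a curse of dimensionality when the coarsening mechanism is left unrestricted. A finite record space of growing size $d$ makes the question quantitative: how large may $d$ be, relative to the sample size $n$, if nothing is assumed except overlap?

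For one binary treatment the answer is known. Zeng et al. [2024] proved a lower bound and CausalSmith [2026] matched it, giving the risk

$$\frac1n+\frac{d^2}{n^2(\log n)^2}.\tag{1}$$

Both arguments rely on the treatment effect being a sum of explicit ratios, one for each category. Under general coarsening the target has no such form. It is defined by $d$ coupled nonlinear equations, and there may be $2^d-1$ possible observations.

This paper treats the general model and gives three answers.

First, (1) fails by a polynomial factor once complete records can be a minority. Theorem 1 identifies the exponent $1+\gamma(\epsilon)$ that replaces 2, at every overlap level. The threshold for root-$n$ estimation moves from $d\approx n^{1/2}$ to $d\approx n^{\gamma/(1+\gamma)}$, which is about $n^{0.32}$ at $\epsilon=0.1$.

Second, the frontier $d=o(n\log n)$ is universal. Theorem 2 shows that it is necessary and sufficient for consistency at every overlap level. A mean can therefore be recovered under arbitrary missingness at random from fewer observations than there are possible records.

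Third, (1) is exact when the observable sets are nested, with constants that do not depend on the depth of nesting. This covers treatment regimes with any number of decision times. It is also exact for arbitrary sets when $\epsilon$ exceeds an absolute constant.

Section 2 reviews earlier work. Section 3 defines the model and the estimators, Section 4 states the results, and Section 5 interprets them. The appendices contain all proofs.

## 2 Related work

Missingness at random is due to Rubin [1976]. Gill, van der Laan and Robins [1997] showed that coarsening at random places no restriction on the observed law of a finite model. Semiparametric theory expresses the efficient influence function through the inverse of an information operator. This inverse is explicit for monotone missingness and is otherwise obtained by successive approximation in $L^2$ [Robins et al., 1994, van der Laan and Robins, 2003, Tsiatis, 2006]. Methods for non-monotone data have mostly relied on parametric models for the data or the mechanism [Dempster et al., 1977, Robins and Gill, 1997, Sun and Tchetgen Tchetgen, 2018]. We know of no published minimax rate for a mean in the unrestricted model with growing $d$.

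The closest results are those of Zeng et al. [2024] and CausalSmith [2026]. Their model is the nested case of depth one, and the present work starts from the question of how far their rate extends. The gain of a logarithm through polynomial approximation, with moment matching as its converse, comes from large-alphabet functional estimation [Valiant and Valiant, 2011, Jiao et al., 2015, Wu and Yang, 2016]. Ma et al. [2021] apply these ideas to bandit policy evaluation, and Polyanskiy and Wu [2019] use Laguerre polynomials for Poisson mixtures. The targets in these works are additive over categories.

Several ideas in our proofs have analogues elsewhere. Testing a Markov operator against a power of its argument, and reducing to a two-point inequality, is a standard device for semigroups [Liskevich and Perelmuter, 1995]. An integrability exponent that depends on an ellipticity constant is familiar from elliptic equations [Meyers, 1963, Astala, 1994], where staircase constructions show sharpness [Faraco, 2003]. Our tree estimators resemble higher-order influence function estimators [Robins et al., 2008]. Replacing a global optimum by finitely many local iterations is a common step in sublinear algorithms [Parnas and Ron, 2007].

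## 3 Setup and assumptions

We take $n,d\ge2$ and fix $\epsilon\in(0,1)$. The letters $c$ and $C$ stand for positive constants that depend only on $\epsilon$, unless they are called absolute. For a vector $x$ and a set $S\subseteq[d]$, write $x(S)=\sum_{z\in S}x_z$.

**Assumption 1** (Coarsening at random). *The full record $Z\in[d]$ has law $p$. A mechanism $g$ assigns nonnegative weights to the nonempty subsets of $[d]$, with $\sum_{S\ni z}g(S)=1$ for every $z$. Given $Z=z$, a set $S\ni z$ is observed with probability $g(S)$. The data $S_1,\dots,S_n$ are therefore iid with law*
$$Q(S)=g(S)\,p(S).$$

**Assumption 2** (Overlap). *For every $z$, $g(\{z\})\ge\epsilon$.*

We call the elements of $[d]$ cells, and write
$$w_z=Q(\{z\}),\qquad \beta=(1-\epsilon)/\epsilon .$$
A mechanism is *nested* if any two sets of positive weight are disjoint or ordered by inclusion. Three examples fix the scope.

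- **One treatment.** Take $Z=(X,Y(1))$. A treated unit reveals $Z$, and a control unit reveals $\{X\}\times\{0,1\}$. The average treatment effect is a difference of two means of this kind.
- **A treatment regime.** Let $Z$ be the trajectory of covariates and outcome under the regime, with law given by the g-formula [Robins, 1986]. A unit reveals its trajectory until it first departs from the regime. The mechanism is nested, and $\epsilon$ bounds the probability of adhering to the end.
- **Item nonresponse.** Let $Z$ be a vector with coordinates missing at random. The observed set consists of the possible records that agree with the reported coordinates. The mechanism is generally not nested.

**Definition 1** (Target and minimax risk). *For a known $f:[d]\to[-1,1]$, the target is $\psi=\sum_zp_zf_z$. The minimax risk is*
$$\mathsf R_{n,d,\epsilon}=\sup_f\ \inf_{\widehat\psi}\ \sup_{p,g}\ E(\widehat\psi-\psi)^2,$$
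*where $(p,g)$ ranges over pairs satisfying Assumptions 1 and 2. The risk $\mathsf R^{\rm nest}_{n,d,\epsilon}$ is defined in the same way with $g$ nested.*

**Definition 2** (Overlap exponent). *For $u>0$ let*
$$\gamma_u=u^{-1}\operatorname{arsinh}(\beta^{-1/2}\cosh u),\qquad\text{and set}\qquad \gamma=\gamma(\epsilon)=\inf_{u>0}\gamma_u .$$

The function $\gamma_u$ is smooth and positive. It tends to infinity as $u\to0$ and to 1 as $u\to\infty$, and it is below 1 exactly when $\tanh u>\beta^{-1/2}$. Hence $\gamma=1$ for $\epsilon\ge1/2$, while for $\epsilon<1/2$ the infimum is attained and lies in $(0,1)$.

Taking $u=1$ shows that $\gamma\to0$ as $\epsilon\to0$. Since $\sup_u\sinh(au)/\cosh u<1$ for each $a\in(0,1)$, we also have $\gamma\to1$ as $\epsilon\uparrow1/2$. Numerically, $\gamma(1/4)\approx0.74$ and $\gamma(1/10)\approx0.47$.

**Definition 3** (Add-one likelihood estimator). *Let $\widetilde p$ maximize $\sum_{i\le n}\log x(S_i)+\sum_z\log x_z$ over probability vectors $x$, and set $\widehat\psi^{\rm ml}=\sum_z\widetilde p_zf_z$.*

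The objective is strictly concave, and the estimator does not use $\epsilon$. It amounts to running the EM algorithm after adding one complete observation to every cell.

The second estimator is built from functionals indexed by trees.

**Definition 4** (Tree functional). *For $|S|\ge2$, let $\mathcal D_S$ be either the singletons of $S$ or the nonempty proper subsets of $S$, with the same choice for all $S$. Put $D(S)=Q(\mathcal D_S)$.*

*Consider a tree with $k\ge1$ edges, each joining a cell node to a set node. A labelling $\varphi$ gives each cell node $i$ a cell $z_i$ and each set node $j$ a set $S_j$ with $|S_j|\ge2$, so that $z_i\in S_j$ along every edge. Its weight is*
$$W(\varphi)=\prod_iw_{z_i}\prod_jQ(S_j)\prod_{\text{edges }ij}\frac1{D(S_j)},$$
*taken to be zero if a numerator vanishes. A tree functional is a sum $\sum_\varphi\omega(\varphi)W(\varphi)$ with known coefficients $\omega$.*

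**Definition 5** (Tree estimator). *Put $m=n/(4k+2)$, $\ell=\lceil(\log n)/(12k)\rceil$, and*
$$\tau(N)=\frac1{N+1}+\frac{(-1)^N}{\ell(N+1)(N+2)}\binom{\ell}{N+2}.$$
*Split a $\mathrm{Poisson}(n/2)$ number of observations uniformly at random into $2k+1$ folds, one for each node and each edge. In the tree functional, replace each node factor by the corresponding count in its fold, divided by $m$. Replace each edge factor $1/D(S)$ by $m\tau(N)$, where $N$ counts the observations of its fold that lie in $\mathcal D_S$.*

We analyze this estimator as though the Poisson number of observations were always available. Appendix C handles the exponentially rare event that it exceeds $n$.

## 4 Main results

**Theorem 1** (Overlap determines the exponent). *Fix $\epsilon\in(0,1)$ and let $\gamma=\gamma(\epsilon)$. The following hold for all $n,d\ge2$.*

- ***(Lower bound.)***
$$\mathsf R_{n,d,\epsilon}\ge c\min\Big\{1,\ \frac1n+\Big(\frac d{n\log n}\Big)^{1+\gamma}\Big\}.$$
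- ***(Upper bound.)*** *If $\epsilon\ne1/2$, then*
$$\sup_{f,p,g}E(\widehat\psi^{\rm ml}-\psi)^2\le C\Big\{\frac1n+\Big(\frac dn\Big)^{1+\gamma}\Big\}.$$
*At $\epsilon=1/2$ this holds with any exponent below 2, with $C$ depending on that exponent.*
- ***(Polynomial alphabets.)*** *If $d=\lceil n^a\rceil$ with $0<a<1$, then*
$$\mathsf R_{n,d,\epsilon}=n^{-\min\{1,\ (1-a)(1+\gamma)\}+o(1)}.$$

For $\epsilon\ne1/2$, the risk is thus of order $1/n$ when $d=O(n^{\gamma/(1+\gamma)})$. It is of larger order when $d\gg n^{\gamma/(1+\gamma)}\log n$.

**Theorem 2** (The scale $n\log n$). *Fix $\epsilon\in(0,1)$.*

- ***(Consistency frontier.)*** *Along any sequence with $n\to\infty$,*
$$\mathsf R_{n,d,\epsilon}\to0\quad\Longleftrightarrow\quad d=o(n\log n).$$
- ***(Nested coarsening.)*** *For all $n,d\ge2$, with constants depending only on $\epsilon$,*
$$\mathsf R^{\rm nest}_{n,d,\epsilon}\asymp\min\Big\{1,\ \frac1n+\frac{d^2}{n^2(\log n)^2}\Big\}.$$
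- ***(High overlap.)*** *There is an absolute $\epsilon_0<1$ such that $\mathsf R_{n,d,\epsilon}$ has this same order whenever $\epsilon\ge\epsilon_0$.*

The upper bounds in Theorem 2 are attained by finite sums of tree estimators. In the nested case the estimator need not know the nested family. Applied to each treatment arm, the second clause recovers the upper bound of CausalSmith [2026].

## 5 Discussion and extensions

The slower rate arises from amplification. Cells of mass about $1/(n\log n)$ can conceal a perturbation of total mass $r=d/(n\log n)$. With one treatment, this changes the target by about $r$.

With overlapping observed sets, a different perturbation is possible. A change in the rare cells alters the weight attributed to a set that they share with more common cells. This forces a change of the opposite sign in those common cells, and the process repeats. The relative change shrinks at each step, but for $\epsilon<1/2$ the mass can grow faster. After order $\log(1/r)$ steps, the target has moved by $r^{(1+\gamma)/2}$.

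The upper bound shows that nothing amplifies more strongly. Overlap bounds the inverse information operator in $L^2$, but for $\epsilon<1/2$ it gives no dimension-free bound in the supremum norm. Lemma 2 shows that the inverse maps bounded functions into weak $L^q$ with $q=2/(1-\gamma)$. The lower-bound construction is built from the equality case of the inequality behind that lemma.

The phenomenon needs only a few missingness patterns. Run the lower-bound proof with a fixed $u$ such that $e^{2u}=m_1/m_2$ is rational and $\gamma_u<1$. It gives the exponent $1+\gamma_u$. The incomplete observations then belong to $m_1+m_2+2$ known families of disjoint sets, and each family can be read as a pattern in which a single variable is reported. With $m_1=2$ and $m_2=1$, five incomplete patterns already make (1) unattainable for every $\epsilon<1/10$.

**Limitations and future work.** For non-nested mechanisms with $\epsilon<\epsilon_0$, we determine the exponent and the consistency frontier but not the exact power of the logarithm. The bounds in Theorem 1 differ by $(\log n)^{1+\gamma}$, and at $\epsilon=1/2$ by a further subpolynomial factor. The exponent is a worst case over families of observable sets, and a particular family may be easier. The tree estimators prove what is attainable; they have not been tuned for practical use.

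# Appendices

## A Proofs and auxiliary lemmas

The first three lemmas give the upper bound in Theorem 1. In Lemma 1, and in the case $\epsilon<1/2$ of Lemmas 2 and 3, put $q=2/(1-\gamma)>2$ and $t=1/\beta<1$. Definition 2 then gives
$$\sinh v\le\sqrt t\,\cosh(v/\gamma)\qquad(v\ge0).\tag{2}$$

**Lemma 1** (Two-point inequality). *Let $\epsilon<1/2$, $M>0$, and $\Phi(x)=x\,(|x|\wedge M)^{q-2}$. Every finitely valued random variable $X$ satisfies*
$$EX\cdot E\Phi(X)+t\,E[X\Phi(X)]\ \ge\ \frac t{36}\,M^{q-2}\,E[X^2;\,|X|\ge2M].$$

*Proof.* Let $V(x)=x(|x|\wedge M)^{(q-2)/2}$, so that $V(x)^2=x\Phi(x)$. For $|x|\ge|x'|>0$, write $V,V'$ for the two values and put
$$v=\frac{q-2}4\log\frac{|x|\wedge M}{|x'|\wedge M}\ \ge0 .$$
Then $x\Phi(x')+x'\Phi(x)=2VV'\cosh2v$. Hence
$$x\Phi(x')+x'\Phi(x)+t(V^2+V'^2)=2(1+t)VV'+J,\qquad J=t(V-V')^2+4VV'\sinh^2v .$$
If $xx'=0$, the identity holds with $J=t(V-V')^2$.

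We claim that $J\ge0$ always, and that $J\ge\frac t9(V-V')^2$ when $|x|\ge2M$. Both claims are clear if $VV'\ge0$. Otherwise $(V-V')^2=4|VV'|\cosh^2u$, where
$$u=\tfrac12\log|x/x'|+v\ \ge\ \frac{2v}{q-2}+v=\frac v\gamma .$$
By (2), $\sinh^2v\le t\cosh^2u$, so $J\ge0$.

Now suppose $|x|\ge2M$. If $|x'|\ge M$, then $v=0$. If not, then $u\ge v/\gamma+\frac12\log2$, so $\cosh^2u\ge\frac98\cosh^2(v/\gamma)$. In both cases $\sinh^2v\le\frac89t\cosh^2u$, which proves the claim.

Apply the identity to two independent copies of $X$. The left side of the lemma equals $(1+t)(EV)^2+\frac12EJ$. By Jensen's inequality this is at least
$$(EV)^2+\frac t{18}E[(V-EV)^2;\,|X|\ge2M].$$
Finally, $V^2\le2(V-EV)^2+2(EV)^2$. □

Given a positive vector $p$ and a function $v$ on $[d]$, write
$$v_S=\frac{\sum_{z\in S}p_zv_z}{p(S)},\qquad (Iv)_z=\sum_{S\ni z}g(S)v_S .$$
This is the information operator. In $L^2(p)$ it satisfies $\langle Iv,v'\rangle=\sum_Sg(S)p(S)v_Sv'_S$. It is therefore self-adjoint with spectrum in $[\epsilon,1]$. It is also a contraction of $L^1(p)$ and of the supremum norm, and it does not change when $p$ is rescaled.

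**Lemma 2** (Tails of the inverse information). *Let $p$ be a positive probability vector, $|f|\le1$, and $h=I^{-1}f$. If $\epsilon>1/2$, then $|h|\le(2\epsilon-1)^{-1}$. If $\epsilon<1/2$, then*
$$E_p[h^2;\,|h|\ge M]\le CM^{2-q}\qquad(M>0).$$

*Proof.* The weights $g_0(S)=\{g(S)-\epsilon\mathbf 1(|S|=1)\}/(1-\epsilon)$ form a mechanism, and $I=\epsilon\,\mathrm{Id}+(1-\epsilon)I_0$ for its information operator $I_0$. So $\epsilon\|h\|_\infty\le1+(1-\epsilon)\|h\|_\infty$, which proves the first claim.

For the second, write
$$\langle f,\Phi(h)\rangle=(1-\epsilon)\sum_Sg_0(S)p(S)\big\{h_S\,\Phi(h)_S+t\,(h\Phi(h))_S\big\}.$$
Apply Lemma 1 within each $S$ and use $\sum_{S\ni z}g_0(S)=1$. With $B=E_p|h|^{q-1}<\infty$, this gives
$$\frac\epsilon{36}M^{q-2}E_p[h^2;\,|h|\ge2M]\le B .$$
Thus $p(|h|\ge x)\le CBx^{-q}$ for all $x>0$. Integrating gives $B\le x_0^{q-1}+CB/x_0$ for every $x_0>0$. A large constant $x_0$ yields $B\le C$. □

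**Lemma 3** (Risk of the likelihood estimator). *If $\epsilon\ne1/2$ and $r=d/n\le1$, then $E(\widehat\psi^{\rm ml}-\psi)^2\le C(n^{-1}+r^{1+\gamma})$.*

*Proof.* Put $\bar p_z=p_z+1/n$ and $\bar Q(S)=g(S)\bar p(S)$. In this proof the averages $v_S$, the operator $I$, the inner product and the norm $\|\cdot\|$ refer to $\bar p$. Square brackets denote integration over $S$. We write $Y=O_2(a)$ when $EY^2\le Ca^2$.

Let $\widehat Q$ be the empirical law. Let $\widehat Q_+$ be $\widehat Q$ with mass $1/n$ added to each singleton, and put $\Delta=\widehat Q_+-\bar Q$. Set $\widehat p=(1+r)\widetilde p$ and $\rho=\widehat p/\bar p$. Decompose
$$\rho=1+\delta+\sigma,\qquad \delta=(\rho-1)\wedge2,\qquad\sigma=(\rho-3)_+,$$
and define $\Gamma(S)=1/\rho_S-1+\delta_S$.

The likelihood equations are $\widehat Q_+[\mathbf 1(z\in S)/\widehat p(S)]=1$. Multiplying by $\bar p_zv_z$ and summing gives $\widehat Q_+[v_S/\rho_S]=\bar Q[v_S]$. Equivalently, for every $v$,
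$$\langle Iv,\delta\rangle=\Delta[v_S]-\Delta[v_S\delta_S]+\widehat Q_+[v_S\Gamma].\tag{3}$$

*Step 1: the noise terms.* Fix a nonrandom $v$ with $|v|\le M$. We show that
$$|\Delta[v_S\delta_S]|\le M\,\Xi_v\|\delta\|\quad\text{with }\Xi_v^2=O_2(r),\qquad \Delta[v_S]=O_2(\|v\|n^{-1/2}+Mr).\tag{4}$$

Write $\Delta=(\widehat Q-Q)+\Delta_0$. The nonrandom part satisfies $|\Delta_0(S)|\le g(S)|S|/(\epsilon n)$. Also $\sum_Sg(S)|S|=d$ and $|S|/n\le\bar p(S)$. It follows that $|\Delta_0[v_S]|\le Mr/\epsilon$, and Cauchy–Schwarz gives $|\Delta_0[v_S\delta_S]|\le M\sqrt r\,\|\delta\|/\epsilon$.

For the random part, $(\widehat Q-Q)[v_S]$ has mean zero and variance at most $\|v\|^2/n$. Moreover,
$$(\widehat Q-Q)[v_S\delta_S]=M\langle\delta,\xi\rangle,\qquad \xi_z=(\widehat Q-Q)\Big[\frac{\mathbf 1(z\in S)\,v_S}{M\bar p(S)}\Big].$$
The integrand is bounded by $1/\bar p_z$ and has second moment at most $1/\bar p_z$. Since $n\bar p_z\ge1$, we get $E\xi_z^4\le C(n\bar p_z)^{-2}$. Minkowski's inequality gives $\|\xi\|^2=O_2(r)$, and (4) follows.

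*Step 2: the quadratic terms.* We show that
$$\|\delta\|^2+\langle1,\sigma\rangle+\widehat Q_+[|\Gamma|]=O_2(r).\tag{5}$$
Take $v=1$ in (3). Since $\Delta[1]=0$ and $\langle1,\delta+\sigma\rangle=0$,
$$\langle1,\sigma\rangle+\widehat Q_+[\Gamma]\le\Xi_1\|\delta\|.\tag{6}$$

On singletons, $\Gamma(\{z\})\ge\delta_z^2/4$. Therefore
$$\widehat Q_+[\Gamma_+]\ge\frac\epsilon8\|\delta\|^2-\eta',\qquad \eta'=\sum_z\bar p_z\mathbf 1\{\widehat Q(\{z\})<w_z/2\}.$$
Each indicator has mean at most $e^{-nw_z/8}$, and $\bar p_z\le w_z/\epsilon+1/n$. So $\eta'=O_2(r)$.

On other sets, the inequalities $1/\rho_S\ge2-\rho_S$ and $\delta\ge-1$ give $\Gamma_-\le2\wedge\sigma_S$. By subadditivity,
$$\widehat Q_+[\Gamma_-]\le\sum_zA_z(\bar p_z\sigma_z),\qquad A_z(x)=\widehat Q\Big[\mathbf 1(z\in S,\,|S|\ge2)\Big(2\wedge\frac x{\bar p(S)}\Big)\Big].$$
Let $\eta_z=\sup_{x\ge0}\{A_z(x)-(1-\epsilon/2)x\}$. The variable $nA_z(j/n)$ is a sum of independent terms in $[0,2]$ with total mean at most $(1-\epsilon)j$. For a small constant $\theta>0$, this gives $Ee^{\theta nA_z(j/n)}\le e^{\theta(1-3\epsilon/4)j}$. Since $A_z$ is increasing,
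$$Ee^{\theta n\eta_z}\le e^\theta\sum_{j\ge0}e^{-\theta\epsilon j/4}\le C .$$
Thus $\eta=\sum_z\eta_z=O_2(r)$, and $\widehat Q_+[\Gamma_-]\le(1-\epsilon/2)\langle1,\sigma\rangle+\eta$.

Substituting in (6) gives
$$\tfrac\epsilon2\langle1,\sigma\rangle+\widehat Q_+[\Gamma_+]\le\Xi_1\|\delta\|+\eta .$$
The lower bound on $\widehat Q_+[\Gamma_+]$ now yields $\|\delta\|^2\le C(\Xi_1^2+\eta+\eta')$. The other two terms of (5) are then bounded in the same way.

*Step 3: truncation.* Let $h=I^{-1}f$, and let $v$ be $h$ clipped to $[-M,M]$ with $M\ge1$. Then $\|v\|\le\|h\|\le C$. The error $\widehat\psi^{\rm ml}-\psi$ differs by at most $2r$ from
$$\langle f,\delta+\sigma\rangle=\langle Iv,\delta\rangle+\langle I(h-v),\delta\rangle+\langle f,\sigma\rangle .$$
The middle term is at most $2\|h-v\|_{L^1}$ in absolute value. By (3), (4) and (5),
$$\widehat\psi^{\rm ml}-\psi=O_2\big(n^{-1/2}+Mr+\|h-v\|_{L^1}\big).$$

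Apply Lemma 2 to $\bar p/(1+r)$. For $\epsilon>1/2$, a constant $M$ gives $v=h$. For $\epsilon<1/2$ we have $\|h-v\|_{L^1}\le CM^{1-q}$, and the choice $M=r^{-1/q}$ gives $r^{1-1/q}=r^{(1+\gamma)/2}$. □

The next three lemmas concern the tree estimators.

**Lemma 4** (Estimating a reciprocal). *Let $N\sim\mathrm{Poisson}(x)$ with $x>0$, and put $H(x)=1+3^\ell/(1+x)$. Then*
$$E\tau(N)=\frac{1-\mathcal E(x)}x\qquad\text{with}\qquad|\mathcal E(x)|\le\min\Big\{1,\frac2{\ell x}\Big\}.$$
*Moreover, with $C$ absolute,*
$$|E\tau(N)|\le\frac{CH(x)}{1+x},\qquad \big(E\{\tau(N+1)-\tau(N)\}^2\big)^{1/2}\le\frac{CH(x)}{(1+x)^2}.$$

*Proof.* Let $L_\ell(x)=\sum_j\binom\ell j(-x)^j/j!$ be the Laguerre polynomial. Comparing power series gives the formula for $E\tau(N)$ with
$$\mathcal E(x)=e^{-x}\,\frac{1-L_\ell(x)}{\ell x}.$$
We use the classical bound $|L_\ell(x)|\le e^{x/2}$ for $x\ge0$ [Szegő, 1975, (7.21.3)]. It gives $|\mathcal E|\le2/(\ell x)$. Combined with $L_\ell'=-\sum_{i<\ell}L_i$ and $L_\ell(0)=1$, it gives $|\mathcal E|\le1$.

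The first summand of $\tau$ satisfies the last two bounds with $H=1$, because $E[\{(N+1)\cdots(N+j)\}^{-1}]\le\min(1,x^{-j})$. The second summand is at most $2^\ell\mathbf 1(N\le\ell)$ in absolute value, and $P(N\le\ell)\le2^\ell e^{-x/2}$. It and its increment therefore have $L^2$ norm at most $2\cdot3^\ell e^{-x/4}\le C3^\ell(1+x)^{-3}$. □

**Lemma 5** (Risk of a tree estimator). *Consider a tree functional with $k$ edges and $s$ set nodes. For an absolute constant $C_1$, its estimator has root mean-squared error at most*
$$\|\omega\|_\infty\Big(\frac{C_1}{\epsilon^2}\Big)^k\beta^{s/2}\Big(\frac1{\sqrt n}+\frac d{n\log n}\Big).$$

*Proof.* In this proof $C$ is absolute. By linearity assume $|\omega|\le1$. Labellings of weight zero contribute nothing almost surely and are discarded.

Since $D(S)\ge w(S)\ge\epsilon p(S)$, we have
$$\sum_{z\in S}\frac{w_z}{D(S)}\le1,\qquad\sum_{S\ni z,\,|S|\ge2}\frac{Q(S)}{D(S)}\le\beta.\tag{7}$$
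Root the tree at a cell node and sum from the leaves inward. This gives the first of the bounds
$$\sum_\varphi W(\varphi)\le\beta^s,\qquad\sum_\varphi\frac{W(\varphi)}{D(S_j)}\le d\beta^s.\tag{8}$$
For the second, root the tree at a neighbour $i$ of the set node $j$ and use $D(S_j)\ge w_{z_i}$.

*Bias.* The folds are independent Poisson samples. The estimator therefore has mean $\sum_\varphi\omega W\prod_{\text{edges }ij}\{1-\mathcal E(mD(S_j))\}$. By Lemma 4 and (8), the bias is at most
$$\frac{k2^k\beta^sd}{\ell m}\le C^k\beta^s\frac d{n\log n}.$$

*Covariances of the factors.* Put $\bar D=D+1/m$. Let $\bar W$ be $W$ with $\bar D$ in place of $D$, and let $H(\varphi)=\prod_{\text{edges }ij}H(mD(S_j))$.

Consider two labellings $\varphi,\varphi'$. At a node, the covariance of the two estimated factors equals the product of their means times
$$\chi_i=\frac{\mathbf 1(z_i=z_i')}{mw_{z_i}}\qquad\text{or}\qquad\chi_j=\frac{\mathbf 1(S_j=S_j')}{mQ(S_j)} .$$

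At an edge whose set labels are $S$ and $S'$, the two counts share a Poisson summand of mean $mQ(\mathcal D_S\cap\mathcal D_{S'})$ and are otherwise independent. Condition on this summand. Then apply Cauchy–Schwarz, Lemma 4, and the Poisson Poincaré inequality $\operatorname{Var}F(N)\le(EN)\,E\{F(N+1)-F(N)\}^2$ [Last and Penrose, 2017]. The covariance is at most
$$\frac{C\,H(mD(S))\,H(mD(S'))}{\bar D(S)\bar D(S')}\,\chi_{ij},\qquad \chi_{ij}=\frac{Q(\mathcal D_S\cap\mathcal D_{S'})}{m\bar D(S)\bar D(S')}\le1,$$
in absolute value. The product of the two means obeys the same bound without $\chi_{ij}$.

*Variance.* Expand the covariance of two products of independent factors over the nonempty sets $A$ of nodes and edges at which a covariance is taken. Using $2H(\varphi)H(\varphi')\le H(\varphi)^2+H(\varphi')^2$ and symmetry, the variance is at most
$$C^k\sum_{A\ne\emptyset}\ \sum_\varphi H(\varphi)^2\bar W(\varphi)\sum_{\varphi'}\bar W(\varphi')\prod_{a\in A}\chi_a .\tag{9}$$

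We claim that the innermost sum is at most $\epsilon^{-k-2}/m$. If $A$ contains a node, root the tree there. Otherwise choose an edge in $A$ and root the tree at its set node. Bound all other edge factors $\chi_{ij}$ by 1, and sum from the leaves inward.

A non-root node outside $A$, together with the edge to its parent, contributes at most $1/\epsilon$ by (7). A non-root node in $A$ has its label forced and contributes at most $1/(m\bar D)\le1$. A root in $A$ contributes $1/m$. In the remaining case, $Q(\mathcal D_S\cap\mathcal D_{S'})\le p(S\cap S')$, so the root contributes at most
$$\frac1{m\bar D(S)}\sum_{z\in S}p_z\sum_{S'\ni z,\,|S'|\ge2}\frac{Q(S')}{\bar D(S')}\le\frac\beta{\epsilon m}.$$
This proves the claim.

Next, $H(\varphi)^2\le1+2\cdot16^{k\ell}\sum_{\text{edges }ij}\{mD(S_j)\}^{-1}$, and $16^{k\ell}\le16^kn^{1/4}$. By (8) and (9), the variance is at most
$$C^k\epsilon^{-3k}\beta^s\Big(\frac1n+\frac{n^{1/4}d}{n^2}\Big).$$
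The lemma follows because $n^{1/4}d/n^2\le Cn^{-1/2}\cdot d/(n\log n)$ and $\beta^{s/2}\le\epsilon^{-k}$. □

**Lemma 6** (Tree expansions of the target). *Let $\psi_1=\psi-\sum_zw_zf_z$.*

1. *If $g$ is nested, then $\psi_1$ is a series with one tree functional for each $k\ge1$. It has $s=k$ and $|\omega|\le1/k!$.*
2. *If $\beta\le1/144$, then $\psi_1$ is a series with at most $4^k$ tree functionals for each $k\ge1$. They have $s\ge k/2$ and $|\omega|\le1$.*
3. *For every $\epsilon$ and every $\delta>0$, a finite sum of tree functionals is within $\delta$ of $\psi_1$ throughout the model. Its trees, and the bounds on its coefficients, depend only on $\epsilon$ and $\delta$.*

*Proof.* Cells with $p_z=0$ play no role and are ignored. All sums and products over sets run over $|S|\ge2$ with $Q(S)>0$.

*Part 1.* Let $\mathcal D_S$ be the nonempty proper subsets of $S$. Nesting gives $D(S)=p(S)\{1-\sum_{S'\supseteq S}g(S')\}$. The product $\prod_{S\ni z}\{1+Q(S)/D(S)\}$ therefore telescopes to $1/g(\{z\})=p_z/w_z$. Expanding the product gives stars with a central cell $z$ and $k$ set leaves, with $\omega=f_z\mathbf 1(\text{the sets are distinct})/k!$.

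*The fixed-point equation.* In the other two parts take $D(S)=w(S)$, and write $\bar x_S=\sum_{z\in S}w_zx_z/w(S)$. The vector $x^*=p/w$ lies in $[1,1/\epsilon]^d$ and gives $\psi=\sum_zw_zf_zx^*_z$. It solves
$$\frac1{x_z}+b_z(x)=1,\qquad b_z(x)=\sum_{S\ni z}\frac{Q(S)}{w(S)\,\bar x_S}.\tag{10}$$

*Part 2.* With $v=x-1$, equation (10) reads
$$v_z=\sum_{i\ge1}b_z^i,\qquad b_z=\sum_{S\ni z}\frac{Q(S)}{w(S)}\sum_{i\ge0}(-\bar v_S)^i .$$
Repeated substitution gives a series over plane trees rooted at $z$ in which every cell node has a child. The sign is $-1$ to the number of non-root cell nodes, and the root's factor $w_z$ is omitted. There are at most $4^k$ such trees with $k$ edges, and each has $s\ge k/2$.

By (7), the series converges absolutely, with absolute sum at most $\sum_{k\ge1}4^k\beta^{k/2}\le1/2$. Its sum therefore solves the equation. On the ball $\|v\|_\infty\le1/2$, the map $v\mapsto b/(1-b)$ has Lipschitz constant at most $4\beta/(1-2\beta)^2<1$. That ball contains $x^*-1$, so the two solutions coincide.

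*Part 3.* Consider
$$\mathcal L(x)=\sum_zw_z(\log x_z-x_z)+\sum_SQ(S)\log\bar x_S$$
on $[1,1/\epsilon]^d$. Its gradient in $L^2(w)$ is $1/x+b(x)-1$, which vanishes at $x^*$. By (7) and Jensen's inequality, its negative Hessian lies between $\epsilon^2$ and $1/\epsilon$. Hence the map
$$x\mapsto\operatorname{clip}_{[1,1/\epsilon]}\big(x+\epsilon\{1/x+b(x)-1\}\big)$$
contracts $L^2(w)$ by the factor $1-\epsilon^3$. Started from $x=1$, it comes within $\delta/2$ of $x^*$ in a number of steps depending only on $\epsilon$ and $\delta$.

It remains to approximate this iterate. For a tree rooted at a cell node, form the function of $z$ obtained by summing $W(\varphi)/w_z$ over labellings with root label $z$. Let $\mathcal A$ be the linear span of these functions and the constant 1. Give it the supremum norm over all $d$, all admissible $(p,g)$, and all $z$. Its elements are bounded by (7).

Joining trees at their roots shows that $\mathcal A$ is an algebra. Attaching trees below a new set node shows that it is closed under
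$$F\mapsto\sum_{S\ni z}\frac{Q(S)}{w(S)}\,\pi(\bar F_S)$$
for every polynomial $\pi$. By (7) and the Weierstrass theorem, the closure of $\mathcal A$ is closed under this operation, and under $F\mapsto\pi(F)$, for every continuous $\pi$. It therefore contains every iterate.

Choose $F\in\mathcal A$ within $\delta/2$ of the final iterate. Then $\sum_zw_zf_zF_z$ is within $\delta$ of $\psi$. The constant term of $F$ is within $\delta/2$ of 1, as the model without coarsening shows. Replacing that term by 1 and starting from a smaller $\delta$ proves the claim. □

The last two lemmas supply the lower-bound constructions.

**Lemma 7** (Moment-matched priors). *There is an absolute $C_0$ with the following property. For each integer $L\ge3$ there are probability measures $\nu_s$ on $[1,L^2]$, affine in $s\in[-1,1]$, such that their first $L$ moments do not depend on $s$ and*
$$E_sy\le C_0,\qquad\frac d{ds}E_s(1/y)\ge\frac1{C_0},\qquad\Big|\frac d{ds}E_sF(y)\Big|\le\|F\|_\infty\ \text{ for every }F.$$

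*Proof.* Let $\mathcal N=\{1,4,\dots,L^2\}\cup\{2,3,5\}$, $V(x)=\prod_{y\in\mathcal N}(1-x/y)$, and $\omega_y=-1/V'(y)$. Partial fractions give $1/V(x)=\sum_y\omega_y/(y-x)$. At $x=0$ this yields $\sum_y\omega_y/y=1$. Expansion at infinity yields $\sum_y\omega_yy^i=0$ for $0\le i\le L$.

For $y=j^2$,
$$\prod_{i\le L,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(L+j)!\,(L-j)!}{2\,(L!)^2}\ge\frac12 .$$
The three factors from $\{2,3,5\}$ have a product of magnitude at least an absolute multiple of $y^3$. So $|\omega_y|\le C/y^2$ with $C$ absolute. For $y\in\{2,3,5\}$, $|\omega_y|$ is bounded because $\prod_{i\le L}|1-y/i^2|\ge\prod_{i\ge1}|1-y/i^2|>0$.

Thus $1\le\sum_y|\omega_y|\le\sum_y|\omega_y|\,y\le C_0$. Take $\nu_s(y)=(|\omega_y|+s\omega_y)/\sum_{y'}|\omega_{y'}|$. □

**Lemma 8** (Amplifying ladder). *Let $\epsilon<1/2$. Let $u$ lie in a fixed compact subset of $(0,\infty)$, with $e^{2u}=m_1/m_2$ for positive integers $m_1,m_2$, and put $m=m_1+m_2$. Let $J\ge2$, let $\ze>0$ be sufficiently small, and let $0<\theta\le\zeta/4$.*

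*On the cells $\{0,\dots,J\}\times\mathbb Z_m$ there are two systems of positive masses and nonnegative set weights, $(p,g)$ and $(p',g')$, and a number $\zeta'\in[\zeta-2\theta,\zeta]$, with the following properties.*

- ***(Mechanism.)*** *Singleton weights are at least $\epsilon$. The weights of the sets containing a cell sum to 1 at levels below $J$. At level $J$ they sum to $1-\zeta$ and $1-\zeta'$, respectively.*
- ***(Same observed masses.)*** *$g(S)p(S)=g'(S)p'(S)$ for every $S$.*
- ***(Level masses.)*** *The total masses $P_j,P_j'$ of level $j$ satisfy $P_0=1$ and*
$$P_j\le Ce^{-4uj},\qquad|P_j'/P_j-1|\le C\theta,\qquad|P_0'-P_0|\ge c\,\theta\,e^{-2(1+\gamma_u)uJ}.$$

*The constants, and the required smallness of $\zeta$, depend only on $\epsilon$ and the compact set.*

*Proof.* Put
$$\alpha=\frac{m_2}m=\frac{e^{-u}}{2\cosh u},\qquad\lambda=e^{2(1+\gamma_u)u},\qquad\xi=\alpha-\frac{1-\alpha}\lambda .$$
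Then $\sqrt\lambda\,\xi=\sinh(\gamma_uu)/\cosh u=\beta^{-1/2}$. So $0<\xi<1$, and
$$(1-\epsilon)\,\xi\,\{\alpha\lambda-(1-\alpha)\}=\epsilon,\qquad\frac{\xi+1/\lambda}{1-\xi}=\frac\alpha{1-\alpha}=e^{-2u}.\tag{11}$$

*Sets and weights.* For $1\le j\le J$ and $i\in\mathbb Z_m$, let
$$S_{j,i}=\{(j-1,i+v):0\le v<m_2\}\cup\{(j,i+v):m_2\le v<m\}.$$
Put $x_j=\theta(-\lambda)^{j-J}$. Give $S_{j,i}$ the weights $G_j/m$ and $G_j'/m$, where
$$G_j=(1-\epsilon)(1-|x_j|),\qquad G_j'=G_j+(1-\epsilon)\xi x_j .$$
The singleton weights $\pi_j,\pi_j'$ at level $j$ make up the required totals.

For $0<j<J$, the first identity in (11) gives
$$\pi_j=1-(1-\alpha)G_j-\alpha G_{j+1}\ge\epsilon+(1-\epsilon)|x_j|,\qquad\pi_j'=\pi_j+\epsilon x_j .$$
Both weights are at least $\epsilon$, because $\epsilon<1/2$. Also $\pi_j=\epsilon+O(|x_j|)$.

At level 0, $\pi_0=1-\alpha G_1$ and $\pi_0'=\pi_0-\alpha(1-\epsilon)\xi x_1$. Both exceed $1/2$.

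At level $J$, $\pi_J=1-(1-\alpha)G_J-\zeta$, which is at least $\epsilon$ for small $\zeta$. Set $\pi_J'=(1+\theta)\pi_J$. This determines $\zeta'=\zeta-\theta\{\pi_J+(1-\alpha)(1-\epsilon)\xi\}$.

For every $1\le j\le J$ we now have
$$\pi_j'/\pi_j=1+x_j+O(x_j^2),\qquad G_j'/G_j=1+\xi x_j+O(x_j^2).$$

*Masses.* Spread the mass of each level equally over its cells, and put $P_j'=P_j\pi_j/\pi_j'$. The observed masses of singletons then agree.

The observed mass of $S_{j,i}$ is $G_j\{\alpha P_{j-1}+(1-\alpha)P_j\}/m$. It agrees in the two systems when
$$\frac{P_j}{P_{j-1}}=\frac\alpha{1-\alpha}\cdot\frac{(G_j'/G_j)(\pi_{j-1}/\pi_{j-1}')-1}{1-(G_j'/G_j)(\pi_j/\pi_j')} .$$
We take this as the definition of $P_j$.

The denominator of the last fraction is $(1-\xi)x_j+O(x_j^2)$. For $j\ge2$, its numerator is $(\xi+1/\lambda)x_j+O(x_j^2)$. By (11),
$$P_j/P_{j-1}=e^{-4u}\{1+O(|x_j|)\}.$$
For $j=1$, the numerator is $\xi\{1+\alpha(1-\epsilon)/\pi_0\}x_1+O(x_1^2)$, so $P_1/P_0$ is positive and bounded.

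Since $\sum_j|x_j|\le C\theta$, all masses are positive and $P_j\le Ce^{-4uj}$. The remaining two bounds follow from the formulas for $\pi_j'/\pi_j$. In particular, $|P_0'-P_0|\ge c|x_1|\ge c\theta\lambda^{-J}$. □

## B Verification note

The proofs in this paper are conventional and have not been machine-checked. Apart from textbook facts, they use two cited results: the Laguerre bound stated in the proof of Lemma 4, and the Poisson Poincaré inequality stated in the proof of Lemma 5. No result of Zeng et al. [2024] or CausalSmith [2026] is assumed.

## C Proofs of the main results

*Proof of Theorem 1.*

**1. Upper bound.** Lemma 3 covers $d\le n$. For $d>n$, use $|\widehat\psi^{\rm ml}-\psi|\le2$. The model at $\epsilon=1/2$ is contained in the model at every smaller overlap level, and $\gamma(\epsilon)\to1$ as $\epsilon\uparrow1/2$. This gives the statement at $1/2$. The third clause of the theorem follows from the first two.

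**2. Reductions for the lower bound.** A fully observed Bernoulli submodel gives $\mathsf R_{n,d,\epsilon}\ge\mathsf R^{\rm nest}_{n,d,\epsilon}\ge c/n$. We may therefore assume that $n$ is large and $d\ge n^{\gamma/(1+\gamma)}$. Put
$$L=\lceil3\log n\rceil,\qquad a=\frac1{20L},\qquad K=\min\{\lfloor d/4\rfloor,\lfloor n/a\rfloor\},\qquad r=\frac{Ka}n .$$
Then $r\asymp\min\{1,d/(n\log n)\}$ and $L/\sqrt K\to0$.

We work with unnormalized masses $p$ of total $\Lambda\ge2n$, and target $\psi=\sum_zp_zf_z/\Lambda$. Each set $S$ is observed an independent $\mathrm{Poisson}(g(S)p(S))$ number of times. Unused cells have mass zero and singleton weight one.

**3. A block of rare strata.** Put $\kappa=(1-\epsilon)/2$. For $y\ge1$ and $0\le\zeta\le\kappa$, let $b\in(0,1-\zeta)$ be the unique solution of
$$b\Big(\frac1{1-\zeta-b}+\frac{y-1}{1-b}\Big)=\kappa,$$
and let $F_\zeta(y)=1/(1-\zeta-b)$. The bracket is at least 1, so $b\le\kappa$ and $1\le F_\zeta\le1/\epsilon$. Implicit differentiation gives $-1\le\partial b/\partial\zeta\le0$. Hence
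$$F_0(y)=1+\kappa/y,\qquad|\partial F_\zeta(y)/\partial\zeta|\le\epsilon^{-2}.\tag{12}$$

Draw $y_1,\dots,y_K$ independently from the prior $\nu_s$ of Lemma 7. Stratum $k$ has two cells. Cell $(k,1)$ has mass $aF_\zeta(y_k)$ and singleton weight $1-\zeta-b$. Cell $(k,0)$ has mass $a(y_k-1)/(1-b)$ and singleton weight $1-b$. The pair has weight $b$. Let $U=\{(k,1):k\le K\}$; its cells still have weight $\zeta$ unassigned.

The three observed masses in stratum $k$ are $a$, $a(y_k-1)$ and $a\kappa$. None depends on $\zeta$. Only the second is random; it lies in $[0,L/20]$, and its first $L$ moments do not depend on $s$. Expand the Poisson probabilities in powers of the mean. For any two values of $s$, the laws of the counts in one stratum differ in total variation by at most
$$\sum_{i>L}\frac{(L/10)^i}{i!}\le e^{-L}.$$
The laws of the whole block differ by at most $Ke^{-L}=o(1)$.

**4. Nested hypotheses.** Take $\zeta=0$, add one always fully observed cell of mass $3n$, and let $f=\mathbf 1_U$. Compare $s=0$ with $s=1$. The mechanisms are nested and satisfy Assumption 2. By step 3, the two laws of the data are at total variation distance $o(1)$. By (12) and Lemma 7, the means of $\sum_zp_zf_z$ differ by at least $Ka\kappa/C_0\ge cnr$.

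**5. Amplified hypotheses for $\epsilon<1/2$.** Let $u_*$ minimize $\gamma_u$. Choose $u$ with $e^{2u}=m_1/m_2$, $m_2=\lceil\log n\rceil$ and $|u-u_*|\le C/\log n$. Then $\gamma_u\le\gamma+C/\log n$. Let $J\ge2$ be the least integer with $e^{-4uJ}\le r$.

Take the two ladders of Lemma 8 and multiply all their masses by $3n$. They use $O(\log^2n)\le d/2$ cells, and $P_J\le CKa$.

Under the first hypothesis, combine the first ladder with a block having parameters $(\zeta,0)$. Under the second, combine the second ladder with a block having parameters $(\zeta',s)$. Give the set $S_*=U\cup\{\text{level }J\}$ weight $\zeta$ or $\zeta'$, respectively. Assumptions 1 and 2 now hold for every realization.

We choose $s$ so that the observed mass of $S_*$ has the same mean under both hypotheses:
$$\Lambda_*:=\zeta\,(P_J+Ka\,E_0F_\zeta)=\zeta'\,(P_J'+Ka\,E_sF_{\zeta'}).\tag{13}$$
At $s=0$ the two sides differ by at most $C\theta Ka$. The right side is affine in $s$. By (12) and Lemma 7, its slope is at least $\zeta'Ka(\kappa/C_0-\zeta'/\epsilon^2)$. Fix a small constant $\zeta$, and then a small constant $\theta$. Equation (13) then has a solution $s\in[-1,1]$.

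Under either hypothesis, the observed mass of $S_*$ has variance at most $CKa^2$, while $\Lambda_*\ge\zeta Ka$. Pinsker's inequality gives
$$\mathrm{TV}\{\mathrm{Poisson}(x),\mathrm{Poisson}(\Lambda_*)\}\le|x-\Lambda_*|/\sqrt{\Lambda_*}.$$
Replacing the count of $S_*$ by an independent $\mathrm{Poisson}(\Lambda_*)$ variable therefore changes each law of the data by at most $C\sqrt a=o(1)$.

After this replacement, the three groups of counts are independent: those of the ladder, the block and $S_*$. The ladder counts have the same law under both hypotheses, and step 3 covers the block. So the two laws of the data are at total variation distance $o(1)$.

Let $f$ be the indicator of level 0. Since $e^{-4uJ}\ge cr$ and $\log(1/r)\le C\log n$, the values of $\sum_zp_zf_z$ differ by
$$|P_0'-P_0|\ge cn\,r^{(1+\gamma_u)/2}\ge cn\,r^{(1+\gamma)/2}.$$

**6. From testing to estimation.** In steps 4 and 5, the total mass $\Lambda=\sum_Sg(S)p(S)$ has the same mean under both hypotheses, and that mean is of order $n$. Since $E_sy^2\le C_0L^2$, both $\Lambda$ and $\sum_zp_zf_z$ have standard deviation at most $CaL\sqrt K=o(nr)$.

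Under each hypothesis, $\psi$ is therefore within $o_P(r)$ of a constant. The two constants differ by $\mathfrak g\ge cr$ in step 4, and by $\mathfrak g\ge cr^{(1+\gamma)/2}\ge cr$ in step 5.

With probability $1-o(1)$, the Poisson experiment supplies at least $n$ observations. A random selection of $n$ of them is iid from the normalized law. Any estimator then gives a test, by choosing the nearer constant. The two error probabilities of this test sum to at least $1-o(1)$. So under one hypothesis the estimator errs by at least $\mathfrak g/4$ with probability at least $1/2-o(1)$, and its worst-case risk is at least $c\mathfrak g^2$.

Together with step 2, this proves
$$\mathsf R^{\rm nest}_{n,d,\epsilon}\ge c\min\Big\{1,\ \frac1n+\frac{d^2}{n^2(\log n)^2}\Big\}\tag{14}$$
for every $\epsilon$. Inequality (14) gives the lower bound of the theorem when $\epsilon\ge1/2$. Step 5 gives it when $\epsilon<1/2$. □

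*Proof of Theorem 2.* All lower bounds, including the necessity of $d=o(n\log n)$, follow from (14).

For the upper bounds, put $R_n=n^{-1/2}+d/(n\log n)$. Estimate $\sum_zw_zf_z$ by a sample mean, and estimate each of finitely many tree functionals from the same Poisson sample. Add the estimates and clip the sum to $[-1,1]$. If the Poisson sample size exceeds $n$, output zero. This event has probability at most $e^{-n/6}$, so it adds at most $C/n$ to the risk. By Minkowski's inequality, the root mean-squared errors of the summands add.

**1. Nested coarsening.** Use part 1 of Lemma 6. By (8), the series can be truncated with error at most $1/n$, uniformly over the model. Lemma 5 bounds the remaining error by
$$CR_n+R_n\sum_{k\ge1}\frac{(C_1\sqrt\beta/\epsilon^2)^k}{k!}\le CR_n .$$

**2. High overlap.** Choose $\epsilon_0$ so that $\beta\le1/144$ and $4C_1\beta^{1/4}/\epsilon^2\le1/2$ for all $\epsilon\ge\epsilon_0$. Use part 2 of Lemma 6, truncated in the same way. The error is at most
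$$CR_n+R_n\sum_{k\ge1}\big(4C_1\beta^{1/4}/\epsilon^2\big)^k\le CR_n .$$

**3. Consistency frontier.** Fix $\delta>0$. Part 3 of Lemma 6 and Lemma 5 give
$$\mathsf R_{n,d,\epsilon}^{1/2}\le\delta+C_{\epsilon,\delta}R_n .$$
If $d=o(n\log n)$, then $R_n\to0$. Since $\delta$ is arbitrary, $\mathsf R_{n,d,\epsilon}\to0$. □
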